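\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oo}{\mathcal{O}}

\title{\textbf{An elementary proof of the non null controllability\\ of Stokes equations with memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fern\'andez-Cara, Machado and Souza proved that the three-dimensional Stokes equations with an exponential memory term are not null controllable, even when the control acts on the whole boundary. We give a short proof that consists in testing the equations against an explicit truncated Gaussian field. It needs no eigenfunctions, no observability inequality and no regularity theory. It shows that one initial state, the vortex $(-x_2,x_1,0)/|x|^2$ restricted to an interior ball, cannot be driven to zero by an $L^2$ boundary control at any positive time. The same is true for distributed controls that vanish in this ball.
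\end{abstract}

\section{Introduction}

Let $\Omega$ be a bounded smooth domain of $\R^3$, with outward unit normal $n$. Given $T>0$, set $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. We work in the spaces
\[
H(\Omega):=\{w\in L^2(\Omega)^3:\ \nabla\cdot w=0,\ w\cdot n|_{\partial\Omega}=0\},\qquad
V(\Omega):=H(\Omega)\cap H^1_0(\Omega)^3 .
\]
We write $(\cdot\,,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\Omega)^3$, and $\langle\cdot\,,\cdot\rangle$ for the duality between $V(\Omega)'$ and $V(\Omega)$.

Fix $a,b>0$ and a non-empty open set $\gamma\subset\partial\Omega$, possibly the whole boundary. The system under study is
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\displaystyle y_t-\Delta y-b\int_0^te^{-a(t-s)}\Delta y(\cdot\,,s)\,ds+\nabla p=0&\text{in }Q,\\[2mm]
\nabla\cdot y=0&\text{in }Q,\\
y=v1_\gamma&\text{on }\Sigma,\\
y(\cdot\,,0)=y^0&\text{in }\Omega,
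\end{array}\right.
\end{equation}
with $y^0\in H(\Omega)$ and $v\in L^2(\gamma\times(0,T))^3$. As in \cite{FMS}, solutions are defined by transposition. Put
\[
L^*\psi:=-\psi_t-\Delta\psi-b\int_t^Te^{-a(s-t)}\Delta\psi(\cdot\,,s)\,ds .
\]
The solution to \eqref{sys} is the field $y\in L^2(0,T;H(\Omega))\cap C^0([0,T];V(\Omega)')$ such that
\begin{equation}\label{transp}
\int_0^T(y,g)\,dt=(y^0,\psi(\cdot\,,0))-\iint_{\gamma\times(0,T)}v\cdot\Big(-\pi n+\frac{\partial\psi}{\partial n}+b\int_t^Te^{-a(s-t)}\frac{\partial\psi}{\partial n}(\cdot\,,s)\,ds\Big)d\Gamma\,dt
\end{equation}
for every $g\in L^2(0,T;H(\Omega))$. Here $(\psi,\pi)$, with $\pi$ of zero mean, is the strong solution to $L^*\psi+\nabla\pi=g$, $\nabla\cdot\psi=0$, $\psi|_\Sigma=0$, $\psi(\cdot\,,T)=0$. The system is null controllable at time $T$ if every $y^0$ admits a control $v$ for which $y(\cdot\,,T)=0$.

Memory is known to obstruct this property for heat equations. Ivanov and Pandolfi \cite{IP} disproved controllability to rest, and Guerrero and Imanuvilov \cite{GI} disproved null controllability for a constant kernel. Halanay and Pandolfi \cite{HP} treated $C^1$ kernels whose resolvent does not vanish at $T$. Using eigenfunction expansions and Volterra equations, they showed that null controllability would contradict the interior regularity of the ordinary heat equation. For analytic kernels and memory terms of order zero, Wang, Zhang and Zuazua \cite{WZZ} split the flow into a parabolic part, a part whose singularities do not move, and a remainder. Souza and Vanlaere \cite{SV} have recently obtained such a decomposition for space-dependent kernels, and they contradict observability with adjoint data that concentrate at a point.

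For fluids, Maity, Mitra and Renardy \cite{MMR} proved by microlocal analysis that Jeffreys flows with a localized control in the momentum equation are not null controllable. The negative result for \eqref{sys} is due to Fern\'andez-Cara, Machado and Souza \cite[Theorem~1]{FMS}. Following \cite{GI}, they reduce the problem to a ball and combine eight consecutive eigenfunctions of a radial family, under seven linear constraints. Asymptotic expansions and ten integrations by parts then contradict the observability inequality.

Our purpose is to give an elementary proof of their theorem. After a translation, we can fix a ball $B=\{|x|<R\}$ with $\overline B\subset\Omega$. Let us set
\begin{equation}\label{datum}
x^\perp:=(-x_2,x_1,0),\qquad \overline y^0(x):=\frac{x^\perp}{|x|^2}\,1_B(x).
\end{equation}

\begin{thm}\label{main}
The field $\overline y^0$ belongs to $H(\Omega)$. For every $T>0$ and every $v\in L^2(\gamma\times(0,T))^3$, the solution to \eqref{sys} with $y^0=\overline y^0$ satisfies $y(\cdot\,,T)\neq0$. In particular, \eqref{sys} is not null controllable at any time.
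\end{thm}

Note that $\overline y^0$ does not depend on $T$, $a$, $b$ or $\gamma$. The proof uses a family of divergence-free fields $\psi^\eps$ supported in $B$, so that neither the pressure nor the control appears. If $y(\cdot\,,T)=0$, the equations give $(\overline y^0,\psi^\eps(\cdot\,,0))=\int_0^T(y,L^*\psi^\eps)\,dt$. We will see that the left side is of order $\eps^{-2}$, while the right side is at most of order $\eps^{-7/4}$.

Several ideas behind this argument come from earlier work. That the obstruction is a persistent interior singularity is the point of view of \cite{HP,WZZ,SV}. Pressure-free rotation fields are used in \cite{FMS}. The splitting of a viscoelastic operator into a heat operator and an ordinary differential operator appears in \cite{CRZ}, and testing against concentrated approximate solutions is classical for waves \cite{Ral}. Our contribution is the closed formula \eqref{UW} for the test field, which replaces the spectral analysis and the regularity theory.

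The argument also applies to the distributed control system
\begin{equation}\label{dist}
\left\{
\begin{array}{ll}
\displaystyle y_t-\Delta y-b\int_0^te^{-a(t-s)}\Delta y(\cdot\,,s)\,ds+\nabla p=v1_\omega&\text{in }Q,\\[2mm]
\nabla\cdot y=0&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot\,,0)=y^0&\text{in }\Omega.
\end{array}\right.
\end{equation}

\begin{coro}\label{cor}
Let $\omega\subset\Omega$ be an open set with $\Omega\setminus\overline\omega\neq\emptyset$, and choose the origin and $B$ so that $B\cap\omega=\emptyset$. For every $T>0$ and every $v\in L^2(\omega\times(0,T))^3$, the weak solution to \eqref{dist} with $y^0=\overline y^0$ satisfies $y(\cdot\,,T)\neq0$.
\end{coro}

\begin{remark}
The corresponding statement in \cite{FMS} speaks of a proper open subset $\omega$. More than $\omega\neq\Omega$ has to be assumed, since \eqref{dist} is null controllable if $\Omega\setminus\omega$ has measure zero. Indeed, let $A$ be the Stokes operator. The field $y=(1-t/T)e^{-tA}y^0$ solves \eqref{dist} with $v=-T^{-1}e^{-tA}y^0+b\int_0^te^{-a(t-s)}Ay(s)\,ds$, and an integration by parts in $s$ shows that $v$ is bounded in $H(\Omega)$.
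\end{remark}

System \eqref{dist} arises from the linearized Oldroyd (Jeffreys) model with zero initial elastic stress, once the stress is eliminated. The approximate controllability of that model was studied in \cite{DF}, where the question of null controllability was raised.

The plan is the following. Section~\ref{s2} introduces a truncated Gaussian field and the three facts we need about it. Section~\ref{s3} contains the proofs of Theorem~\ref{main} and Corollary~\ref{cor}. Section~\ref{s4}, on which these proofs do not depend, deals with some variants and questions.

\section{A truncated Gaussian vortex}\label{s2}

A locally integrable field of the form $f(|x|)\,x^\perp$ is divergence-free. Indeed, $x^\perp\cdot\nabla$ is the angular derivative around the $x_3$-axis, so $\int f(|x|)\,x^\perp\cdot\nabla\phi\,dx=0$ for all $\phi\in C_c^\infty(\R^3)$. Since $|\overline y^0|\le|x|^{-1}$ and $\overline y^0$ vanishes near $\partial\Omega$, it follows that $\overline y^0\in H(\Omega)$.

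Let $\chi\in C_c^\infty(B)$ be radial, with $\chi=1$ for $|x|\le R/2$. For $s>0$, we define
\[
G(x,s):=s^{-5/2}e^{-|x|^2/4s}\,x^\perp,\qquad \Phi_k(s):=\chi\,\partial_s^kG(\cdot\,,s)\quad(k=0,1,2,\dots).
\]
The fields $\Phi_k(s)$ are smooth, divergence-free and supported in $B$.

First, $\partial_s^kG(x,s)=s^{-2-k}(\partial_s^kG)(x/\sqrt s,1)$. A change of variables therefore gives
\begin{equation}\label{size}
\|\Phi_k(s)\|\le C_k\,s^{-5/4-k}.
\end{equation}

Secondly, the components of $G$ are multiples of spatial derivatives of the heat kernel, so $G_s=\Delta G$. Hence
\[
E(s):=\Phi_1(s)-\Delta\Phi_0(s)=-2(\nabla\chi\cdot\nabla)G-(\Delta\chi)G
\]
is supported in $\{R/2\le|x|\le R\}$. On this set, each derivative of $G$ is bounded uniformly in $s>0$, because of the factor $e^{-|x|^2/4s}$. Thus
\begin{equation}\label{rem}
\|\partial_s^kE(s)\|\le C_k\qquad\forall s>0 .
\end{equation}

Finally, the substitution $x=\sqrt\eps\,z$ and dominated convergence give, as $\eps\to0^+$,
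\begin{equation}\label{pair}
\eps^2\,(\overline y^0,\Phi_1(\eps))=\int_{\R^3}\chi(\sqrt\eps z)\,\frac{|z^\perp|^2}{|z|^2}\Big(\frac{|z|^2}{4}-\frac52\Big)e^{-|z|^2/4}\,dz\ \longrightarrow\ -\frac23(4\pi)^{3/2}\neq0 .
\end{equation}
Here we have used that $|z^\perp|^2/|z|^2$ has mean $2/3$ on spheres, and that $|z|^2/4$ has mean $3/2$ for the probability density $(4\pi)^{-3/2}e^{-|z|^2/4}$.

\section{Lack of null controllability}\label{s3}

Let us call \emph{test field} any divergence-free $\psi\in C^1([0,T];C^2(\overline\Omega)^3)$ that vanishes outside $B$. If $y$ solves \eqref{sys} and $y(\cdot\,,T)=0$, then
\begin{equation}\label{weak}
(y^0,\psi(\cdot\,,0))=\int_0^T(y,L^*\psi)\,dt\qquad\text{for every test field }\psi .
\end{equation}
This is the usual weak formulation. To deduce it from \eqref{transp}, put $\theta_\delta(t):=\min\{1,(T-t)/\delta\}$ for $0<\delta<T$, and take $g=L^*(\theta_\delta\psi)\in L^2(0,T;H(\Omega))$. The associated adjoint solution is $(\theta_\delta\psi,0)$, so the boundary integral is zero. Moreover, $g-\delta^{-1}1_{(T-\delta,T)}\psi\to L^*\psi$ in $L^2(Q)^3$ as $\delta\to0$, and $\delta^{-1}\int_{T-\delta}^T(y,\psi)\,dt\to\langle y(\cdot\,,T),\psi(\cdot\,,T)\rangle=0$. This proves \eqref{weak}.

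From now on, $0<\eps\le1$ and $C$ denotes constants independent of $\eps$. We write $\Oo(\eps^{-\alpha})$ for a field whose $L^2(\Omega)^3$ norm is at most $C\eps^{-\alpha}$, uniformly in time.

\subsection{Construction of $\psi^\eps$}

Set $c:=a+b$ and $\tau:=T-t$. Let $\mu=\mu(\tau)$ be a smooth field with $\mu(0)=0$, and put
\begin{equation}\label{psi}
\psi(\cdot\,,t):=(\partial_\tau+a)\mu(\tau).
\end{equation}
Then the memory integral is explicit:
\[
\int_t^Te^{-a(s-t)}\psi(\cdot\,,s)\,ds=e^{-a\tau}\int_0^\tau\partial_\sigma\big(e^{a\sigma}\mu(\sigma)\big)\,d\sigma=\mu(\tau).
\]
Consequently $L^*\psi(\cdot\,,t)=P\mu(\tau)$, where
\begin{equation}\label{P}
P:=\partial_\tau^2+a\partial_\tau-\Delta(\partial_\tau+c)=(\partial_\tau+c)(\partial_\tau-b-\Delta)+bc .
\end{equation}
We take one approximate solution for each of the two commuting factors in \eqref{P}:
\begin{equation}\label{UW}
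U(\tau):=e^{b\tau}\,\Phi_1(\eps+\tau),\qquad W(\tau):=e^{-c\tau}\big(\Phi_1(\eps)+bc\,\tau\,\Phi_0(\eps)\big).
\end{equation}
Since $U(0)=W(0)$, we can choose $\mu:=U-W$. We denote by $\psi^\eps$ the resulting test field \eqref{psi}. Note that
\begin{equation}\label{fact}
(\partial_\tau-b-\Delta)U=e^{b\tau}E_s(\eps+\tau),\qquad(\partial_\tau+c)W=bc\,e^{-c\tau}\Phi_0(\eps).
\end{equation}

\subsection{Estimate from below}

By \eqref{size}, $(\partial_\tau+a)U(T)=\Oo(1)$. By \eqref{size} and \eqref{fact},
\[
(\partial_\tau+a)W=(\partial_\tau+c)W-bW=-b\,e^{-c\tau}\Phi_1(\eps)+\Oo(\eps^{-5/4}).
\]
Therefore $\psi^\eps(\cdot\,,0)=b\,e^{-cT}\Phi_1(\eps)+\Oo(\eps^{-5/4})$. In view of \eqref{pair}, there is $\kappa>0$ such that
\begin{equation}\label{below}
|(\overline y^0,\psi^\eps(\cdot\,,0))|\ge\kappa\,\eps^{-2}\qquad\text{for all small }\eps .
\end{equation}

\subsection{Estimate from above}

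From \eqref{P} and \eqref{fact}, and then \eqref{size} and \eqref{rem}, we obtain
\begin{align*}
PU&=bc\,U+(\partial_\tau+c)\big[e^{b\tau}E_s(\eps+\tau)\big]=bc\,U+\Oo(1),\\
PW&=bc\,e^{-c\tau}\big[\Phi_1(\eps)-\Delta\Phi_0(\eps)+(bc\,\tau-b-c)\,\Phi_0(\eps)\big]=\Oo(\eps^{-5/4}).
\end{align*}
In the second line, the two large terms add up to the bounded field $E(\eps)$; this is the purpose of the term $bc\,\tau\,\Phi_0(\eps)$ in \eqref{UW}. The field $U$ needs no such correction, because it is large only for a short time. Indeed, \eqref{size} gives
\[
\int_0^T\|U(\tau)\|^2\,d\tau\le C\int_0^T(\eps+\tau)^{-9/2}\,d\tau\le C\eps^{-7/2}.
\]
Hence
\begin{equation}\label{above}
\|L^*\psi^\eps\|_{L^2(Q)}\le C\eps^{-7/4}.
\end{equation}

\subsection{End of the proofs}

Suppose that a control drives $\overline y^0$ to zero at time $T$, and let $y$ be the associated solution to \eqref{sys}. By \eqref{weak}, \eqref{below}, \eqref{above} and the Cauchy--Schwarz inequality,
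\[
\kappa\,\eps^{-2}\le C\,\|y\|_{L^2(Q)}\,\eps^{-7/4}\qquad\text{for all small }\eps .
\]
This is impossible, and Theorem~\ref{main} is proved.

A weak solution to \eqref{dist} with $y(\cdot\,,T)=0$ also satisfies \eqref{weak}, since test fields vanish on $\omega$. The same contradiction proves Corollary~\ref{cor}.\qed

\section{Additional comments and questions}\label{s4}

We have actually shown that no $y\in L^2(Q)^3$ satisfies \eqref{weak} with $y^0=\overline y^0$. The next three subsections extend this statement, with the corresponding operator $L^*$ in \eqref{weak}. In each case, it follows that the given datum cannot be driven to zero along a square-integrable weak solution, by controls acting outside $B$.

\subsection{Other dimensions}

In dimension $N\ge2$, take
\[
x^\perp:=(-x_2,x_1,0,\dots,0),\qquad G:=s^{-N/2-1}e^{-|x|^2/4s}x^\perp,\qquad \overline y^0:=|x|^{-(N+1)/2}x^\perp1_B .
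\]
Again $\overline y^0\in H(\Omega)$, and we keep \eqref{UW}. The exponent $5/4$ in \eqref{size} becomes $(N+2)/4$, so the exponent $7/4$ in \eqref{above} becomes $(N+4)/4$. By scaling, $\int_{\R^N}|x|^{-(N+1)/2}x^\perp\cdot G(x,s)\,dx$ is a positive multiple of $s^{-(N+1)/4}$. Differentiating in $s$, and noting that the truncation changes the derivative by a bounded amount, we get \eqref{pair} with $\eps^{(N+5)/4}$ in place of $\eps^2$ and another non-zero limit. The contradiction is the same.

\subsection{Memory terms of order zero}

Let $N=3$, and replace the first equation in \eqref{sys} by
\[
y_t-\Delta y+b\int_0^te^{-a(t-s)}y(\cdot\,,s)\,ds+\nabla p=0,
\]
as in \cite[Remark 1.1]{FMS}. The substitution \eqref{psi} now leads to $P=(\partial_\tau+a)(\partial_\tau-\Delta)+b$. We take $\mu=U-W$, where
\[
U:=\Phi_2(\eps+\tau)-b\tau\,\Phi_1(\eps+\tau),\qquad
W:=e^{-a\tau}\Big(\Phi_2(\eps)+b\tau\,\Phi_1(\eps)+\big(\tfrac12b^2\tau^2-ab\tau\big)\Phi_0(\eps)\Big).
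\]
Then $\mu(0)=0$, and \eqref{size} and \eqref{rem} yield
\begin{gather*}
PU=-b(a+b\tau)\,\Phi_1(\eps+\tau)+\Oo(1),\qquad PW=\Oo(\eps^{-5/4}),\\
\psi^\eps(\cdot\,,0)=-b\,e^{-aT}\Phi_1(\eps)+\Oo(\eps^{-5/4}).
\end{gather*}
So \eqref{below} and \eqref{above} hold for the datum \eqref{datum}.

\subsection{More general kernels}

Let $N=3$, and replace $be^{-at}$ in \eqref{sys} by a kernel $K\in C^2([0,T])$. Denote by $*$ the convolution on $(0,\tau)$, and let $\rho\in C^2([0,T])$ be the resolvent kernel, defined by $\rho+K*\rho=K$. Assume that $\rho(T)\neq0$, which is the condition used in \cite{HP} for the heat equation. We set
\[
U:=e^{\rho(0)\tau}\Phi_1(\eps+\tau),\qquad \zeta:=U_\tau+\rho'(\tau)\,\Phi_0(\eps),\qquad \psi^\eps(\cdot\,,t):=(\zeta-\rho*\zeta)(\tau).
\]
Since $(1+K*)(1-\rho*)$ is the identity, $L^*\psi^\eps=(\partial_\tau-\rho(0)-\Delta)\zeta-\rho'*\zeta$. Integrating by parts in $\rho'*U_\tau$ and $\rho*U_\tau$, we find
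\begin{align*}
L^*\psi^\eps&=\rho'(\tau)E(\eps)-\rho'(0)U-\rho''*U+\Oo(\eps^{-5/4}),\\
\psi^\eps(\cdot\,,0)&=\rho(T)\,\Phi_1(\eps)-(\rho'*U)(T)+\Oo(\eps^{-5/4}).
\end{align*}
As $\int_0^T\|U\|\,d\tau\le C\eps^{-5/4}$ and $\|U\|_{L^2(Q)}\le C\eps^{-7/4}$, we again obtain \eqref{below} and \eqref{above} for the datum \eqref{datum}.

\subsection{Questions}

The proof relies on the singularity of $\overline y^0$, and it does not tell which smooth initial data can be driven to zero. It does not cover the case $\rho(T)=0$ either. It would also be interesting to know whether an interior test of this kind can be used for the nonlinear Oldroyd system, where the stress is transported by the flow.

\end{document}
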